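# Regulation of Dynamical Systems to Solutions of Degenerate Semidefinite Programs: Necessary and Sufficient Conditions for Dual Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the dual feedback controller of Dall'Anese, Dhople, and Giannakis, which steers networked dynamical systems to the solution of a semidefinite program (SDP). Convergence is proved for the unmodified controller without a hypothesis on the closed-loop trajectory, without square-summable stepsizes, and without existence of Lagrange multipliers. Let the sampling period be arbitrary, and let the stepsizes $\alpha_k$ decrease to zero with infinite sum. Stable linear systems are regulated for every feasible problem. Exponentially stable nonlinear systems are regulated for every feasible problem if and only if $\alpha_k^2\sum_{j\le k}\alpha_j$ is bounded; for $\alpha_k=k^{-\gamma}$, this means $\gamma\ge1/3$. When the inputs enter the constraints through a nonsingular matrix, all asymptotically stable systems are regulated if and only if the solution depends continuously on the right-hand side of the constraints. Consequences for inverters seeking AC optimal power flow solutions are given.

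## I. Introduction

This paper is concerned with controllers that run an optimization algorithm on the measured outputs of nonlinear systems, without waiting for those systems to settle. Transients then enter the algorithm as errors. Their effect is hardest to control when the problem is *degenerate*, meaning that its set of multipliers is empty or unbounded, because nothing then confines the dual iterates.

The controller considered here was introduced in [1], following continuous-time designs such as [3]. The convergence theorem of [1] relies on a strictly convex cost, a unique multiplier, and square-summable stepsizes. It also imposes a condition on the closed-loop trajectory (Assumption 4 there), which forces the tracking error to be $O(\alpha_k)$. The journal version [2] admits convex matrix costs and asynchronous updates, but keeps the stepsize rule and the constraint qualification. Later analyses start from hypotheses on the plant: exponential stability and a small gain [4], strong regularity and a long sampling period [5], a dominance condition [6], or a contracting plant and a metrically subregular algorithm [7].

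In the optimization literature, errors are usually summable against the stepsizes or proportional to square-summable stepsizes [8], [9]. Larger errors are treated under compactness, sharpness, or coercivity [10], [11]. Together with two-time-scale arguments [12], those tools suit nondegenerate problems. For exact subgradients and constant stepsizes, [13] bounds the last iterate in fixed dimension without a bounded domain.

The present work covers all feasible problems and gives conditions that are necessary as well as sufficient. Theorem 1 replaces the $O(\alpha_k)$ tracking bound by any one of three conditions, the first of which already follows from the hypotheses of [1]. Theorem 2, the main result, removes tracking hypotheses altogether. It determines when the controller works for linear, exponentially stable, and asymptotically stable plants.

In AC optimal power flow (OPF), degeneracy occurs when the load is at the limit of what the relaxed network model can serve. Section IV applies the results to this setting.

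## II. Problem Formulation

Consider a network of systems with a constant exogenous input $d$, written in stacked form as
$$\dot x=f(x,u),\qquad y=r(x),\qquad u\in\mathcal Y\subset\mathbb R^m. \tag{1}$$
The dependence on $d$ is suppressed, and all norms are Euclidean. The desired steady state solves
$$\text{(P1)}\quad\min_{V\in\mathcal V,\;u\in\mathcal Y}\ J(V,u):=H(V)+\tfrac12u^\top Au+b^\top u\quad\text{s.t.}\quad g(V,u):=h(V)+Cu+Dd=0.$$
Here $\mathcal V$ is a set of positive semidefinite matrices, $h$ is affine with values in $\mathbb R^m$, and $A\succ0$.

**Assumption 1.** The sets $\mathcal V$ and $\mathcal Y$ are compact and convex, $H$ is convex and continuous, and (P1) is feasible. □

This assumption is in force throughout. The symbol $z$ stands for $u$. If $H$ is strictly convex, $z$ may instead be read as $(V,u)$ throughout.

For $\xi\in\mathcal K:=g(\mathcal V\times\mathcal Y)$, replace the constraint by $g=\xi$. Let $J^{\rm opt}(\xi)$ be the optimal cost and $z^{\rm opt}(\xi)$ the unique optimal $z$. The argument is omitted when $\xi=0$.

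**Definition 1.** Problem (P1) is *well posed* if $z^{\rm opt}(\xi)\to z^{\rm opt}$ as $\xi\to0$ within $\mathcal K$. □

By compactness, $z^{\rm opt}(\cdot)$ is continuous along any convergent sequence along which $J^{\rm opt}(\cdot)$ is continuous. The latter function is convex and lower semicontinuous. Hence (P1) is well posed if $0$ lies in the relative interior $\operatorname{ri}\mathcal K$, or if $\mathcal K$ is a polytope [14, Thms. 10.1, 10.2]. Nondegeneracy is the stronger property $0\in\operatorname{int}\mathcal K$ [14, Thm. 23.4].

**Assumption 2.** The initial state lies in a compact set $\mathcal X$ that is forward invariant under piecewise constant inputs in $\mathcal Y$. The maps $f$ and $r$ are Lipschitz on $\mathcal X\times\mathcal Y$ and $\mathcal X$, respectively. Each $u\in\mathcal Y$ has an equilibrium $x_u\in\mathcal X$ with $r(x_u)=u$. □

Three nested classes of plants satisfying Assumption 2 are considered.

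- **(L)** The maps $f$ and $r$ are affine, and the state matrix is Hurwitz.
- **(E)** There are $M_0,\beta_0>0$ such that $\|x(t)-x_u\|\le M_0e^{-\beta_0t}\|x(0)-x_u\|$ for all $x(0)\in\mathcal X$ and all constant $u\in\mathcal Y$.
- **(A)** For each constant $u\in\mathcal Y$, the point $x_u$ is Lyapunov stable in $\mathcal X$ and attracts all of $\mathcal X$.

## III. Feedback Controller Analysis

### A. Background on dual gradient methods

Let $L(V,u,\lambda):=J(V,u)+\lambda^\top g(V,u)$ and $q(\lambda):=\min_{\mathcal V\times\mathcal Y}L(\cdot,\cdot,\lambda)$. The minimizers share one value $z(\lambda)$, whose component $u(\lambda)$ is Lipschitz in $\lambda$ because $A\succ0$. Put $G:=\max\|g\|$. Three standard facts are needed.

**(F1)** The function $q$ is concave and $G$-Lipschitz. By the minimax theorem, $\sup q=J^{\rm opt}$. The set $\Lambda$ of maximizers may be empty.

**(F2)** By Danskin's theorem, the superdifferential $\partial q(\lambda)$ consists of the values of $g$ at the minimizers of $L(\cdot,\cdot,\lambda)$. Thus $p\in\partial q(\lambda)$ implies $z(\lambda)=z^{\rm opt}(p)$.

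**(F3)** The map $z(\cdot)$ is uniformly continuous, and $q(\lambda_k)\to J^{\rm opt}$ implies $z(\lambda_k)\to z^{\rm opt}$.

To verify (F3), let $w'$ minimize $L(\cdot,\lambda)$ and let $w\in\mathcal V\times\mathcal Y$. Then
$$J(w)+J(w')-2J\big(\tfrac{w+w'}2\big)\le L(w,\lambda)-q(\lambda).$$
The left side is continuous, does not involve $\lambda$, and is positive when the $z$-components differ. By compactness, those components are uniformly close whenever the right side is small. Now take for $w$ either a minimizer at $\lambda'$, which makes the right side at most $2G\|\lambda-\lambda'\|$, or a solution of (P1).

### B. Dynamical system in the loop

The stepsizes are positive and satisfy
$$\alpha_k\to0,\qquad\sigma_k:=\sum_{j=1}^k\alpha_j\to\infty. \tag{2}$$
With sampling instants $t_k$ and $y_k:=y(t_k)$, the controller of [1] is
$$(V_k,u_k)\in\arg\min_{\mathcal V\times\mathcal Y}L(\cdot,\cdot,\lambda_k),\qquad\lambda_{k+1}=\lambda_k+\alpha_{k+1}\big(h(V_k)+Cy_k+Dd\big), \tag{3}$$
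with $u(t)=u_{k+1}$ on $(t_k,t_{k+1}]$. The projection formula for $u_k$ in [1] is thus understood in the norm induced by $A$. The dual update can be written as
$$\lambda_{k+1}=\lambda_k+\alpha_{k+1}(s_k+e_k),\qquad s_k:=g(V_k,u_k)\in\partial q(\lambda_k),\qquad e_k:=C(y_k-u_k). \tag{4}$$

Lemmas 1–3 analyze (4) without assuming bounded iterates and lead to Theorem 1. Lemma 4 derives the behavior of $e_k$ from the plant and leads to Theorem 2. Lemma 1 adapts the fixed-dimension last-iterate bound of [13] to a form that allows errors and variable stepsizes; no novelty is claimed for its idea.

**Lemma 1.** Let $\eta>0$ and $\mu_l,\dots,\mu_n\in\mathbb R^m$. Suppose that, for $l\le k<n$, one has $q(\mu_{k+1})\ge q(\mu_k)-\eta$ and
$$q(\nu)\ge q(\mu_k)+\eta\ \Longrightarrow\ \|\mu_{k+1}-\nu\|\le\|\mu_k-\nu\|\qquad\text{for all }\nu\in\operatorname{conv}\{\mu_l,\dots,\mu_n\}.$$
Then $q(\mu_n)\ge q(\mu_l)-(8m+4)\eta$.

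*Proof.* Normalize so that $\mu_n=0$, $q(0)=0$, and $\eta=1$. Suppose $q(\mu_l)>8m+4$. For $j=1,\dots,2m+1$, let $w_j$ be the last point of the sequence with $q\ge4j$. Then $w_j\ne0$, and $q<4j+1$ at $w_j$ and at all later points.

For $i>j$, the midpoint $\nu=(w_i+w_j)/2$ has $q(\nu)\ge4j+2$. The distance to $\nu$ therefore does not increase from $w_j$ onward. This gives $\|\nu\|\le\|w_j-\nu\|$, that is, $w_i^\top w_j\le0$.

Let $Q$ be the Gram matrix of the vectors $w_j/\|w_j\|$. Its off-diagonal entries lie in $[-1,0]$, and the sum of all its entries is nonnegative. Hence $\operatorname{Tr}Q^2\le2(2m+1)$. Since $\operatorname{rank}Q\le m$,
$$(2m+1)^2=(\operatorname{Tr}Q)^2\le m\operatorname{Tr}Q^2\le2m(2m+1),$$
a contradiction. □

**Lemma 2.** Let $\mu_{k+1}=\mu_k+\alpha_{k+1}(s_k+e_k)$, where $\|s_k\|\le G$ and $\sup_k\sigma_k\|e_k\|^2<\infty$. Suppose that $\epsilon_k\to0$ and
$$q(\nu)\le q(\mu_k)+s_k^\top(\nu-\mu_k)+\epsilon_k\qquad\text{for all }\nu.$$
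Then $q(\mu_k)\to J^{\rm opt}$.

*Proof.* Put $\beta_k:=\epsilon_k+\alpha_{k+1}\|s_k+e_k\|^2/2$, which tends to zero. Expanding the square gives, for every $\nu$,
$$\|\mu_{k+1}-\nu\|^2\le\|\mu_k-\nu\|^2-2\alpha_{k+1}\big(q(\nu)-q(\mu_k)-\|e_k\|\|\mu_k-\nu\|-\beta_k\big). \tag{5}$$

*Step 1: growth.* Let $P_n:=\max_{k\le n}\|\mu_k\|$. Summing (5) with $\nu=0$ and using $q\le J^{\rm opt}$ gives
$$P_n^2\le O(\sigma_n)+2P_n\sum_{k<n}\alpha_{k+1}\|e_k\|.$$
The sum is $O(\sqrt{\sigma_n})$, because $\sum_{k=1}^n\alpha_k/\sqrt{\sigma_k}\le2\sqrt{\sigma_n}$ and $\sigma_{k+1}/\sigma_k\to1$. Thus $P_n=O(\sqrt{\sigma_n})$.

*Step 2: a nearby point of high value.* Choose $M\ge1$ such that $\|e_k\|\le M/\sqrt{\sigma_n}$ whenever $\sigma_k\ge\sigma_n/2$. Restrict $n$ to a subsequence along which $q(\mu_n)\to\liminf_kq(\mu_k)$. Fix $\theta\in(0,1/4)$ and $\bar\nu$ with $q(\bar\nu)\ge J^{\rm opt}-\theta$.

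Sum (5), with $\nu=0$, over the indices satisfying $(1-2\theta)\sigma_n\le\sigma_k\le(1-\theta)\sigma_n$. Their stepsizes add up to $\theta\sigma_n+o(1)$, while $\|\mu_k\|^2=O(\sigma_n)$ and $\|e_k\|\|\mu_k\|=O(1)$. So one such index $i=i(n)$ has $q(\mu_i)\ge-B$, with $B$ independent of $n$.

Along a further subsequence, $\mu_i/\sqrt{\sigma_n}\to\bar\mu$. For every $t\ge0$, concavity gives
$$q(\bar\nu+t\bar\mu)=\lim_nq\Big(\big(1-\tfrac t{\sqrt{\sigma_n}}\big)\bar\nu+\tfrac t{\sqrt{\sigma_n}}\mu_i\Big)\ge q(\bar\nu).$$
The point $\nu_n:=\bar\nu+\sqrt{\sigma_n}\,\bar\mu$ therefore satisfies
$$q(\nu_n)\ge J^{\rm opt}-\theta,\qquad\|\mu_i-\nu_n\|=o(\sqrt{\sigma_n}).$$

*Step 3: the last iterate.* Let $\varrho_n:=\max_{i\le k\le n}\|\mu_k-\nu_n\|/\sqrt{\sigma_n}$. Sum (5), with $\nu=\nu_n$, from $i$ up to the maximizing index. Since $\sigma_n-\sigma_i\le2\theta\sigma_n$,
$$\varrho_n^2\le4\theta(\theta+M\varrho_n)+o(1).$$
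Hence $\varrho_n\le5M\theta$ for large $n$.

Now sum the same inequalities over $i\le k<n$. As $\sigma_n-\sigma_i\ge\theta\sigma_n$, some $l\in[i,n)$ satisfies $q(\nu_n)-q(\mu_l)\le5M^2\theta+o(1)$. Thus $q(\mu_l)\ge J^{\rm opt}-7M^2\theta$ for large $n$.

For $l\le k<n$ and $\nu\in\operatorname{conv}\{\mu_l,\dots,\mu_n\}$, one has $\|e_k\|\|\mu_k-\nu\|\le10M^2\theta$. By (5) and (F1), Lemma 1 applies for large $n$ with $\eta=11M^2\theta$. Consequently,
$$\liminf_kq(\mu_k)\ge J^{\rm opt}-(88m+51)M^2\theta.$$
Let $\theta\to0$. □

The next lemma handles errors that vanish arbitrarily slowly. Comparison with a flow is standard in stochastic approximation [15], and compactness of the sphere is used much as in the theory of self-contracted curves [16].

**Lemma 3.** Suppose $e_k\to0$ in (4). For every $\tau>0$, there are $\mu_n$ and $p_n\in\partial q(\mu_n)$ such that $p_n\to0$ and $\|\lambda_k-\mu_{\lfloor\sigma_k/\tau\rfloor}\|\le G\tau+o(1)$.

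*Proof.* By [17, Thms. 3.1, 3.2], the inclusion $\dot\mu\in\partial q(\mu)$ has a unique Lipschitz solution from every initial point. Its right derivative $p(t)$ belongs to $\partial q(\mu(t))$ and has nonincreasing norm, and $\frac d{dt}q(\mu)=\|p\|^2$ almost everywhere. Hence, for any $\nu$,
$$\tfrac d{dt}\big[t\,(q(\nu)-q(\mu))+\tfrac12\|\mu-\nu\|^2\big]\le-t\|p(t)\|^2.$$
Integration gives
$$2\tau\big(q(\mu(\tau))-q(\nu)\big)\ge\|\mu(\tau)-\nu\|^2+\tau^2\|p(\tau)\|^2-\|\mu(0)-\nu\|^2. \tag{6}$$

Let $\lambda(\cdot)$ interpolate $\lambda(\sigma_k)=\lambda_k$ linearly. Start the flow at $\lambda(n\tau)$, and set $\mu_{n+1}:=\mu(\tau)$ and $p_{n+1}:=p(\tau)$. If $0\le t\le\tau$ and $\sigma=n\tau+t\in(\sigma_k,\sigma_{k+1})$, monotonicity of $-\partial q$ yields
$$\tfrac d{dt}\tfrac12\|\lambda(\sigma)-\mu(t)\|^2\le2G\|\lambda(\sigma)-\lambda_k\|+\|e_k\|\|\lambda(\sigma)-\mu(t)\|.$$
Both curves have bounded speed, so the right side tends to zero uniformly as $n\to\infty$. Therefore $\delta_n:=\|\lambda(n\tau)-\mu_n\|/\tau\to0$, which proves the distance bound. Moreover, (6) with $\nu=\mu_n$ reads
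$$2\tau\big(q(\mu_{n+1})-q(\mu_n)\big)\ge\|\mu_{n+1}-\mu_n\|^2+\tau^2\big(\|p_{n+1}\|^2-\delta_n^2\big). \tag{7}$$
Since $q$ is bounded above, $\liminf\|p_n\|=0$.

Suppose that $\|p_n\|>\rho>0$ infinitely often. Fix an integer $j_0$, and put $\rho_j:=4^{-j}\rho$ for $1\le j\le j_0$. Choose $n_0<\bar n$ such that $\|p_{n_0}\|\le\rho_{j_0}$, $\|p_{\bar n}\|>\rho$, and $\delta_n\le\frac35\rho_{j_0}$ for all $n\ge n_0$. Let $n_j$ be the last index before $\bar n$ with $\|p_n\|\le\rho_j$, and define
$$w_j:=\mu_{\bar n}-\mu_{n_j},\qquad\Delta_j:=q(\mu_{\bar n})-q(\mu_{n_j}).$$
For $n_j\le n<\bar n$, (7) shows that $q(\mu_{n+1})-q(\mu_n)$ is positive and at least $\frac45\rho_j\|\mu_{n+1}-\mu_n\|$. Thus $w_j\ne0$, $\Delta_j\le\Delta_i$ for $i>j$, and
$$\tfrac45\rho_j\|w_j\|\le\Delta_j\le p_{n_j}^\top w_j\le\rho_j\|w_j\|.$$
For $i>j$, the supergradient inequality at $\mu_{n_j}$, evaluated at $\mu_{n_i}$, gives
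$$p_{n_j}^\top w_i\le\Delta_i-\Delta_j+p_{n_j}^\top w_j\le\tfrac54\Delta_i\le\tfrac5{16}\rho_j\|w_i\|.$$
The $j_0$ unit vectors $w_j/\|w_j\|$ are therefore at mutual distance at least $\frac45-\frac5{16}$. This is impossible in $\mathbb R^m$ for large $j_0$. □

**Theorem 1.** Under Assumption 1 and (2), for arbitrary sampling instants, the iterates of (3) satisfy $z_k\to z^{\rm opt}$ if any one of the following holds:

- **(c1)** $\sup_k\sigma_k\|e_k\|^2<\infty$;
- **(c2)** the series $\sum_k\alpha_{k+1}e_k$ converges;
- **(c3)** $e_k\to0$ and (P1) is well posed.

If $e_k\to0$ and $\Lambda$ is nonempty and bounded, then also $\operatorname{dist}(\lambda_k,\Lambda)\to0$.

*Proof.* Under (c1), apply Lemma 2 and (F3).

Under (c2), put $R_k:=\sum_{j\ge k}\alpha_{j+1}e_j$ and $\mu_k:=\lambda_k+R_k$. Then $R_k\to0$ and $\mu_{k+1}=\mu_k+\alpha_{k+1}s_k$. Lemma 2 applies with zero additive error and $\epsilon_k=2G\|R_k\|$. Hence $q(\lambda_k)\to J^{\rm opt}$, and (F3) gives the claim.

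Under (c3), Lemma 3 and (F2) give $z(\mu_n)=z^{\rm opt}(p_n)\to z^{\rm opt}$. Use the uniform continuity of $z(\cdot)$, and let $\tau\to0$.

For the last statement, fix $\rho>0$. Compactness of $\Lambda$ and concavity give $c>0$ such that $J^{\rm opt}-q(\mu)\ge c\operatorname{dist}(\mu,\Lambda)$ whenever that distance is at least $\rho$. On the other hand, $J^{\rm opt}-q(\mu_n)\le\|p_n\|\operatorname{dist}(\mu_n,\Lambda)$. Thus $\operatorname{dist}(\mu_n,\Lambda)<\rho$ eventually. Let $\rho,\tau\to0$. □

*Remark 1.* The hypotheses of [1] give $\|y_k-u_k\|=O(\alpha_k)$ and $\alpha_k\le\eta_k$, where $\eta_k$ is decreasing and square summable. Then $k\eta_k^2\to0$ and $\sigma_k=O(k)$, so (c1) holds. Theorem 1 thus recovers convergence of the primal iterates and sampled outputs in [1], and of the multipliers when $\Lambda$ is a singleton.

The linear independence condition of [1] does not itself ensure $\Lambda\ne\emptyset$. For example, take $V=\left[\begin{smallmatrix}1&a\\a&v\end{smallmatrix}\right]$ with $a^2\le v\le1$, the cost $a+a^2+v^2+u^2/2$, the set $\mathcal Y=[-1,0]$, and $g=v-u$. Then $J^{\rm opt}=0$, while $J^{\rm opt}(\xi)\le-\sqrt\xi+O(\xi)$ as $\xi\downarrow0$, so no multiplier exists. This problem has a single feasible point and is therefore well posed. □

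From here on, $t_k=kT$ with an arbitrary $T>0$, and $\alpha_k$ is nonincreasing. Parts *i)* and *ii)* of the next lemma are standard arguments for slowly varying inputs; cf. [12], [18].

**Lemma 4.** The closed loop (1), (3) has the following properties.

*i)* In class (A), $y(t)-u(t)\to0$.

*ii)* In class (E), (c1) holds if $\sup_k\alpha_k^2\sigma_k<\infty$.

*iii)* In class (L), (c2) holds.

*Proof.* Since $y$ is bounded and $u(\lambda)$ is Lipschitz, $\|u_k-u_{k-1}\|=O(\alpha_k)$.

*i)* Suppose $\|y(\tau_j)-u(\tau_j)\|\ge\rho>0$, with $\tau_j\to\infty$ and $u(\tau_j)\to\bar u$. Stability and attraction imply uniform attraction on the compact set $\mathcal X$. So there is a time $S$ at which every solution with input $\bar u$ has output within $\rho/2$ of $\bar u$. On $[\tau_j-S,\tau_j]$, the actual input tends uniformly to $\bar u$. Gronwall's inequality gives $\limsup\|y(\tau_j)-\bar u\|\le\rho/2$, a contradiction.

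*ii)* Choose an integer $n$ with $M_0e^{-\beta_0nT}\le1/2$. By Gronwall's inequality, there is $L_0$ such that changing the input by at most $\delta$ changes the state after time $nT$ by at most $L_0\delta$. Starting at $x_u$ with the inputs $u$ and $u'$ gives
$$\|x_u-x_{u'}\|\le L_0\|u-u'\|+\tfrac12\|x_u-x_{u'}\|,$$
so $x_u$ is Lipschitz in $u$. Let $\chi_k:=x(t_k)-x_{u_k}$. Comparison with the frozen input $u_k$ yields
$$\|\chi_{k+n}\|\le\tfrac12\|\chi_k\|+O(\alpha_k). \tag{8}$$
As $\sigma_{k+n}/\sigma_k\to1$, eventually $\sqrt{\sigma_{k+n}}\|\chi_{k+n}\|\le\frac34\sqrt{\sigma_k}\|\chi_k\|+O(1)$. This implies (c1).

*iii)* Let $F$ be the state matrix and $E:=e^{FT}$. From $\chi_k=E(x(t_{k-1})-x_{u_k})$ one obtains
$$\chi_k=-(I-E)^{-1}E\big(x(t_k)-x(t_{k-1})\big).$$
The error $e_k$ is a fixed linear function of $\chi_k$, so its partial sums telescope and are bounded. Dirichlet's test gives (c2). □

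The controller is said to *regulate* a plant for a given problem if $z_k\to z^{\rm opt}$ and $y(t)\to u^{\rm opt}$, for every $\lambda_0$, every $x(0)\in\mathcal X$, and every choice of minimizers in (3).

**Theorem 2.** Fix any sampling period $T>0$ and any nonincreasing stepsizes satisfying (2). Among the problems satisfying Assumption 1, the following holds.

*i)* Every plant of class (L) is regulated for every problem.

*ii)* Every plant of class (E) is regulated for every problem **if and only if**
$$\sup_k\ \alpha_k^2\sum_{j=1}^k\alpha_j<\infty. \tag{9}$$
For $\alpha_k=\alpha_1k^{-\gamma}$ with $0<\gamma\le1$, this means $\gamma\ge1/3$. For each $\gamma<1/3$, failure occurs on an SDP-representable problem.

*iii)* If the problem is well posed, every plant of class (A) is regulated. If it is not well posed and $C$ is nonsingular, some plant of class (A) is not regulated.

*Proof of the convergence claims.* Lemma 4 supplies (c2), (c1), and (c3) in the three respective cases. Theorem 1 gives $z_k\to z^{\rm opt}$, and Lemma 4 *i)* gives $y(t)\to u^{\rm opt}$. For power stepsizes, $\alpha_k^2\sigma_k$ has order $k^{1-3\gamma}$ when $\gamma<1$, and tends to zero when $\gamma=1$. □

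### C. Necessity of the conditions

The construction for *ii)* makes one dual coordinate oscillate with amplitude of order $\alpha_k$. The plant rectifies this oscillation into a small bias, which accumulates in two other dual coordinates.

*Proof of necessity in ii).*

*Step 1: the problem and the plant.* Let $\mathcal S\subset[0,1]$ be compact with $0\in\mathcal S$. Let $\varphi:\mathcal S\to[0,1]$ be continuous and nondecreasing, with $\varphi(0)=0$. Require that $\ell(s):=\varphi(s)/s$ be nonincreasing and at least $1$ on $\mathcal S\setminus\{0\}$, and that, for some $\kappa$,
$$\ell(s)\ge\tfrac23\ell(\varepsilon)\ \Longrightarrow\ s\le\kappa\varepsilon\qquad(s,\varepsilon\in\mathcal S\setminus\{0\}). \tag{10}$$
These objects are chosen in Step 4. Let $\mathcal P$ be the convex hull of the origin and the points $(s,\varphi(s),1)$, $s\in\mathcal S$. With superscripts in parentheses denoting coordinates, set
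$$\mathcal V=\big\{\operatorname{diag}(w^{(1)},w^{(2)},w^{(3)},1+w^{(4)}):\ w\in\mathcal P\times[-1,1]\big\},$$
$$\mathcal Y=\{0\}\times[0,1]\times[-1,1]\times[-\tfrac12,\tfrac12],\qquad J=\tfrac12\|u\|^2+\alpha_1u^{(2)},\qquad g=w-u.$$
The problem is feasible, and $u^{\rm opt}=0$. The plant has state $(x,\zeta)\in\mathcal Y\times[0,1]$ and dynamics
$$\dot x=u-x,\qquad\dot\zeta=-\zeta+|u^{(4)}-x^{(4)}|,\qquad y=x+(0,\zeta,0,0).$$
For constant $u$, one has $\zeta(t)=e^{-t}\big(\zeta(0)+t|u^{(4)}-x^{(4)}(0)|\big)$. The plant is thus of class (E).

Start with zero state and $\lambda_0=0$, and select $w_k^{(4)}=1$ whenever $\lambda_k^{(4)}=0$. Write $\zeta_k:=\zeta(t_k)$ and $(a_k,v_k,c_k):=(\lambda_k^{(1)},-\lambda_k^{(2)},\lambda_k^{(3)})$. The first three coordinates of $w_k$ minimize
$$a_kw^{(1)}-v_kw^{(2)}+c_kw^{(3)}\quad\text{over }\mathcal P, \tag{11}$$
so they form a convex combination of minimizing generators of $\mathcal P$.

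The sequence $a_k$ is nonnegative and nondecreasing. Hence $v_k<0$ forces $w_k^{(2)}=0$. Since $y_k^{(2)}\ge0$, it follows that $v_k\ge-\alpha_1$, and so $u_k^{(2)}=0$ for all $k$. Therefore,
$$a_n=\sum_{k<n}\alpha_{k+1}w_k^{(1)},\qquad Z_n:=\sum_{k<n}\alpha_{k+1}\zeta_k=v_n+\sum_{k<n}\alpha_{k+1}w_k^{(2)}. \tag{12}$$

*Step 2: a lower bound on $Z_n$.* Since $|y_k^{(4)}|\le1/2$, each step of $\lambda^{(4)}$ has length between $\alpha_{k+1}/2$ and $3\alpha_{k+1}/2$. The step points toward zero whenever $\lambda_k^{(4)}\ne0$. By (2), $\lambda_k^{(4)}\to0$. For large $k$, it follows that $u_k^{(4)}=\lambda_k^{(4)}$ and $|u_{k+1}^{(4)}-u_k^{(4)}|\ge\alpha_{k+1}/2$.

Put $\pi_k:=u_k^{(4)}-x^{(4)}(t_{k-1})$. Then
$$\pi_{k+1}-e^{-T}\pi_k=u_{k+1}^{(4)}-u_k^{(4)},\qquad\zeta_k=e^{-T}(\zeta_{k-1}+T|\pi_k|).$$
Hence $\zeta_{k+1}\ge Te^{-T}\big(|\pi_{k+1}|+e^{-T}|\pi_k|\big)\ge\frac12Te^{-T}\alpha_{k+1}$ for large $k$. As the stepsizes are nonincreasing,
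$$Z_n\ge\tfrac12Te^{-T}\alpha_n\sigma_n-O(1). \tag{13}$$

*Step 3: an upper bound on $Z_n$, assuming $u_k\to0$.* In this case $c_k\to0$ and $y_k^{(3)}\to0$. Define
$$\Gamma_k:=\max_{s\in\mathcal S}\big(v_k\varphi(s)-a_ks\big),$$
and note that $\Gamma_{k+1}\le\Gamma_k+\alpha_{k+1}$.

Consider indices beyond which $|c_k|\le1/8$, $|y_k^{(3)}|\le1/2$, and $\alpha_k\le1/2$. If $\Gamma_k>1$, the minimum in (11) is negative. Then $w_k^{(3)}=1$ and $c_{k+1}-c_k\ge\alpha_{k+1}/2$. A run of consecutive indices with $\Gamma_k>1$ thus has $\sum\alpha_{k+1}\le1/2$, and in particular is finite. Consequently, there is $k_1$ such that $\Gamma_k\le2$ for all $k\ge k_1$.

Take $n\ge k_1$ with $\varepsilon:=\sigma_n^{-1/2}\in\mathcal S$. The bound on $\Gamma_k$ gives
$$v_k\le\frac{a_k+2/\varepsilon}{\ell(\varepsilon)}\qquad(k\ge k_1). \tag{14}$$
A minimizing generator with $s>0$ is no worse than $(0,0,1)$, so it satisfies $v_k\ell(s)\ge a_k$. If $k\ge k_1$ and $a_k\ge4/\varepsilon$, then (14) implies $\ell(s)\ge\frac23\ell(\varepsilon)$. By (10), $w_k^{(1)}\le\kappa\varepsilon$ at all such indices. Therefore,
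$$a_n\le a_{k_1}+4/\varepsilon+1+\kappa\varepsilon\sigma_n=O(\sqrt{\sigma_n}).$$

Every generator, and hence every point of $\mathcal P$, satisfies $w^{(2)}\le\varphi(\varepsilon)+\ell(\varepsilon)w^{(1)}$. From (12) and (14),
$$Z_n\le v_n+\varphi(\varepsilon)\sigma_n+\ell(\varepsilon)a_n\le O\big(\ell(\varepsilon)\sqrt{\sigma_n}\big).$$
Comparison with (13) shows that
$$\alpha_n\sqrt{\sigma_n}=O\big(\ell(\sigma_n^{-1/2})\big)\quad\text{along the indices with }\sigma_n^{-1/2}\in\mathcal S. \tag{15}$$

*Step 4: choice of $\varphi$.* Suppose (9) fails. Choose indices $n_j$ with $\alpha_{n_j}\sqrt{\sigma_{n_j}}\ge j2^j$, so sparse that $\varepsilon_j:=\sigma_{n_j}^{-1/2}$ satisfies $\varepsilon_1\le1/2$ and $\varepsilon_{j+1}\le\varepsilon_j/4$. Take $\mathcal S=\{0,\varepsilon_1,\varepsilon_2,\dots\}$ and $\varphi(\varepsilon_j)=2^j\varepsilon_j$. The requirements of Step 1 hold with $\kappa=1$, but (15) is false. Hence $u_k\not\to u^{\rm opt}$.

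For power stepsizes with $\gamma<1/3$, take instead $\mathcal S=[0,1]$ and $\varphi(s)=s^\theta$, with a rational $\theta\in\big(\frac{2\gamma}{1-\gamma},1\big)$. Then (10) holds with $\kappa=(3/2)^{1/(1-\theta)}$. Relation (15) would require $1-3\gamma\le(1-\gamma)(1-\theta)$, which is false. In this case,
$$\mathcal P=\big\{w\in[0,1]^3:\ w^{(1)}\le w^{(2)}\le(w^{(1)})^\theta(w^{(3)})^{1-\theta}\big\}.$$
Hypographs of geometric means with rational weights are second-order-cone representable [19, Lecture 3]. The problem is therefore SDP-representable. □

*Proof of necessity in iii).* There are $\rho>0$ and $\xi_j\in\mathcal K$, $j\ge0$, with
$$\|\xi_j\|<8^{-j},\qquad\|z^{\rm opt}(\xi_j)-z^{\rm opt}\|>2\rho.$$
The function $J^{\rm opt}(\cdot)$ is continuous along segments in $\mathcal K$ [14, Cor. 7.5.1], and hence so is $z^{\rm opt}(\cdot)$. One may therefore take $\xi_j\in\operatorname{ri}\mathcal K$.

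On $\mathcal Y\times[0,1]$, consider the plant
$$\dot x=u-x,\qquad\dot\zeta=-\vartheta(\zeta),\qquad y=x-C^{-1}\psi(\zeta).$$
In a decoupled network, each subsystem carries its own copy of $\zeta$. With numbers $\delta_j\in(0,8^{-j}]$ still to be chosen, set $\psi(0)=0$, $\vartheta(0)=0$, and
$$\psi=\xi_j\ \text{on }[\tfrac148^{-j},8^{-j}],\qquad\vartheta=\delta_j\ \text{on }[\tfrac148^{-j},\tfrac128^{-j}],\qquad\vartheta(8^{-j})=8^{-j}.$$
Interpolate linearly elsewhere. Both functions are Lipschitz, and $\vartheta>0$ on $(0,1]$. The plant is thus of class (A).

Fix a rule for selecting $V_k$ and initial conditions with $\zeta(0)=1$. The motion until $\zeta$ reaches $8^{-j}$ does not depend on $\delta_j,\delta_{j+1},\dots$. If $\psi(\zeta)$ stayed equal to $\xi_j$ afterward, the loop would be that of a first-order plant for the well-posed problem with constraint $g=\xi_j$. Its iterates would converge to $z^{\rm opt}(\xi_j)$.

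In the actual plant, $\psi(\zeta)$ stays equal to $\xi_j$ for a time of at least $8^{-j}/(4\delta_j)$. Choose $\delta_j$ inductively so small that, during this time, some iterate with $k\ge j$ comes within $\rho$ of $z^{\rm opt}(\xi_j)$. Then $\|z_k-z^{\rm opt}\|>\rho$ infinitely often. □

*Remark 2.* For power stepsizes, (8) shows that the counterexample in *ii)* has $\|e_k\|=O(\sigma_k^{-\gamma/(1-\gamma)})$. Letting $\gamma\uparrow1/3$ shows that the exponent in the condition $\|e_k\|=O(\sigma_k^{-1/2})$ of (c1) cannot be lowered. In that example $\lambda=0$ is a multiplier, so existence of multipliers does not prevent failure. □

## IV. Consequences for Inverter Control

In the relaxed OPF problem of [1, Sec. IV], $u$ collects the active and reactive inverter setpoints, $d$ collects the loads, and $h(V)$ gives the net injections. One has $C=-I$ and $D=I$, and the voltage limits make $\mathcal V$ compact.

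The substation cost $H$ is a convex function of a single linear functional of $V$, so it is not strictly convex. The stepsize simulated in [1], $\alpha_k=1/(10\sqrt k)$, is not square summable. That experiment therefore lies outside the theorem of [1].

Theorem 2 *i)* covers it: with first-order inverter models, the output powers converge to the optimal setpoints for every sampling period and every feasible load. This includes loads on the boundary of the feasible set, where $0\notin\operatorname{int}\mathcal K$ and the problem is degenerate. Since this stepsize satisfies (9), part *ii)* extends the conclusion to nonlinear inverters of class (E). For inverters known only to be of class (A), part *iii)* guarantees convergence exactly at those loads where the optimal setpoints are continuous with respect to feasible load changes.

## V. Concluding Remarks and Future Work

The dual controller of [1] was shown to converge without a constraint qualification or a tracking hypothesis, under conditions that are exact for three classes of plants. The results are asymptotic. Theorem 2 uses periodic sampling and attraction on a compact invariant set, which is stronger than local stability. The counterexample for (9) has a nondifferentiable plant and a nondifferentiable dual function. The corresponding threshold for smooth nonlinear plants is left open.
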